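# The Price of Cost Splitting in Learning-Augmented Decentralized Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what a network loses by enforcing a global competitiveness constraint through one local constraint per agent, as the algorithm LADO of Li, Yang, Wierman and Ren does. We allow every rule by which neighbors can divide costs using the information they share, and we determine the loss on every connected graph $G$. To reproduce all decentralized policies with cost ratio $1+\lambda$ against an expert, the local constraints must be relaxed, in the worst case, to exactly the ratio $\rho(G)(1+\lambda)$. Here $\rho(G)$ is a fractional covering number. It equals $1$ on trees and only on trees, $N/2$ on the ring and the complete graph with $N$ agents, and $\sqrt N$ on the square grid. Without this relaxation, there are input distributions whose machine learning (ML) advice is perfect and can be followed safely, yet every splitting-based policy forfeits at least a $(1-\rho(G)^{-1/2})^2$ fraction of the improvement over the expert.

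## 1 Introduction

In decentralized online convex optimization, the agents of a network choose actions from local, delayed information and together pay node, temporal and spatial costs [2]. Li, Yang, Wierman and Ren [1] give each agent two advisers, a trusted expert and an untrusted ML policy. Their goal is to minimize the average cost while never paying more than $1+\lambda$ times the expert's cost.

No single agent can check this constraint. Their algorithm LADO therefore splits each spatial cost between its two agents with adaptive weights, and requires every agent to keep its own share competitive. The local constraints add up to the global one, which proves that splitting is safe.

We ask the converse. *Can every safe decentralized policy be obtained by splitting, if the splitting rule is chosen well enough? If not, how much is lost?* The answer decides whether better weights and better training can reach the optimum of the problem posed in [1]. To our knowledge, the question has not been studied.

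**Contributions.** We first show that the reservation cost of [1] gives an exact description of the safe policies when it is summed over the network (Proposition 3.1). Any remaining loss is therefore due to splitting. We then allow arbitrary signed transfers between neighbors and prove three results.

- Splitting inflates the certifiable cost ratio by exactly a graph parameter $\rho(G)$, in the worst case over the smoothness of the node costs (Theorem 5.1).
- At the original ratio, splitting is lossless if and only if $G$ is a tree. When $\rho(G)$ is large, it can lose almost the whole benefit of perfect advice (Theorem 5.2 and Corollary 5.3).
- We compute $\rho$ for rings, complete graphs and grids (Proposition 5.4). Adding one edge to close a chain into a ring raises it from $1$ to $N/2$.

The main technical step is to construct signals that look consistent to every pair of neighbors, although only a tree-like set of agents can accept them at once. On general graphs this uses the Herwig–Lascar theorem on free groups.

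## 2 Problem Formulation

We use the cost model of [1]. The network is a connected graph $G=(\mathcal V,\mathcal E)$ with $N\ge2$ agents, hop distance $d$ and degrees $D_v$. At steps $t=1,\dots,T$, agent $v$ picks $x_t^v\in\mathbb R^n$, starting from $x_0^v=0$. The total cost is the sum of the following nonnegative terms.

- **Node cost** $f_t^v(x_t^v)$, which is $\beta$-strongly convex and $\ell_f$-smooth.
- **Temporal cost** $c_t^v(x_t^v,x_{t-1}^v)$, which is convex and $\ell_T$-smooth.
- **Spatial cost** $s_t^{e}(x_t^v,x_t^u)$ for each edge $e=vu$, which is convex and $\ell_S$-smooth.

All four constants are positive, and $\ell_f\ge\beta$. We write $L_v=\ell_T+\ell_SD_v$. Each agent also receives an expert action $x_t^{v,\dagger}$ and an ML action $\tilde x_t^v$. The policies that follow them are denoted by $\pi^\dagger$ and $\tilde\pi$.

An *instance* consists of a horizon $T$, a *node datum* $(f_\tau^w,c_\tau^w,x_\tau^{w,\dagger},\tilde x_\tau^w)$ for each pair $(w,\tau)$, and an *edge datum* $s_\tau^e$ for each pair $(e,\tau)$. Each datum can be chosen independently of the others. In particular the advice is arbitrary, just as the guarantee of LADO covers every expert and every ML policy.

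### 2.1 Local Information Availability

An agent sees its node datum before acting and its incident spatial costs one step later. We let agents pass on everything they know, at one hop per step. Thus the information $I_t^v$ of agent $v$ at step $t$ consists of

- the node data $(w,\tau)$ with $d(v,w)\le t-\tau$, and
- the edge data $(e,\tau)$ with $d(v,e)\le t-\tau-1$,

where $d(v,e)$ is the distance to the nearer end of $e$. A *policy* chooses $x_t^v$ as a function of $I_t^v$. Like LADO, it is not told $T$.

A *ball* is a set $B(z,r)=\{v:d(v,z)\le r\}$, where $r\ge0$ is an integer and the center $z$ is an agent or an edge. Balls are connected, and every edge is a ball. The agents who know a given datum at step $t$ form a ball, if there are any.

### 2.2 Performance Metrics

**Definition 2.1.** For $\lambda>0$, a policy $\pi$ is *$\lambda$-competitive* if $cost(\pi)\le(1+\lambda)\,cost(\pi^\dagger)$ on every instance. Given a distribution over instances, its *average cost* is $AVG(\pi)=\mathbb E[cost(\pi)]$.

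The design problem of [1] is to minimize $AVG(\pi)$ over $\lambda$-competitive policies.

## 3 Splitting the Competitiveness Constraint

### 3.1 An Exact Anytime Constraint

Fix a step $t$. Let $J_t$ index the node data up to step $t$ and the edge data up to step $t-1$. For $j\in J_t$, let $B_j$ be the ball of agents who know $j$ at step $t$. Let $g_j$ and $g_j^\dagger$ be what the policy and the expert pay for the cost functions in $j$.

Both numbers depend only on data known to all of $B_j$. Indeed, $I_\tau^w\subseteq I_t^v$ whenever $d(v,w)\le t-\tau$.

Let $\theta_{j,v}$ be $1$ if $j$ is a node datum of $v$, $1/2$ if it is the datum of an edge at $v$, and $0$ otherwise. The *reservation cost* and the *exposure* of agent $v$ are

$$R_t^v(\lambda)=\frac{L_v}2\Big(1+\frac1\lambda\Big)\|x_t^v-x_t^{v,\dagger}\|^2,\qquad X_t^v(\lambda)=\sum_{j\in J_t}\theta_{j,v}\big(g_j-(1+\lambda)g_j^\dagger\big)+R_t^v(\lambda).$$

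We use an inequality from [1, Appendix D]. Every nonnegative, convex, $\ell$-smooth function $\varphi$ satisfies

$$\varphi(x)-(1+\lambda)\varphi(x')\le\frac\ell2\Big(1+\frac1\lambda\Big)\|x-x'\|^2.\tag{1}$$

**Proposition 3.1 (Exact anytime constraint).** A policy is $\lambda$-competitive if and only if $\sum_vX_t^v(\lambda)\le0$ for all $t$ and all data.

*Proof.* For sufficiency, take $t=T$ and apply (1) to the spatial costs of step $T$.

For necessity, fix the data in $J_t$ and put $z_v=x_t^{v,\dagger}-(x_t^v-x_t^{v,\dagger})/\lambda$. Complete the instance to horizon $t+1$ with

$$s_t^{vu}=\tfrac{\ell_S}2\big(\|x_t^v-z_v\|^2+\|x_t^u-z_u\|^2\big),\qquad c_{t+1}^v=\tfrac{\ell_T}2\|x_t^v-z_v\|^2,$$

where the centers $z_v$ are held fixed. Choose the other data of step $t+1$ so that they cost the expert nothing. The actions up to step $t$ are unchanged, and

$$\|x_t^v-z_v\|^2-(1+\lambda)\|x_t^{v,\dagger}-z_v\|^2=(1+1/\lambda)\|x_t^v-x_t^{v,\dagger}\|^2.$$

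Hence $0\ge cost(\pi)-(1+\lambda)cost(\pi^\dagger)\ge\sum_vX_t^v(\lambda)$. ∎

### 3.2 Splitting Rules

**Definition 3.2.** A *splitting rule* assigns to every step and edge a real *transfer* $p_t^{vu}=-p_t^{uv}$ that depends only on the data in $I_t^v\cap I_t^u$. For $\mu>0$, a policy is *$\mu$-split* if some splitting rule satisfies

$$X_t^v(\mu)+\sum_{u:\,vu\in\mathcal E}p_t^{vu}\le0\qquad\text{for all }v,\ t\text{ and all data}.\tag{2}$$

The transfers cancel in the sum over agents, so every $\mu$-split policy is $\mu$-competitive. For a given rule, (2) is a convex constraint on $x_t^v$ that agent $v$ can evaluate. It plays the role of the robust action set of [1].

LADO is $\lambda$-split, whatever ML policy it uses. Its adaptive weights $\kappa_\tau^{(v,u)}$ correspond to

$$p_t^{vu}=\sum_{\tau<t}\big(\kappa_\tau^{(v,u)}-\tfrac12\big)\big(g_{(vu,\tau)}-(1+\lambda)g^\dagger_{(vu,\tau)}\big),$$

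and its reservation cost is at least $R_t^v(\lambda)$. Definition 3.2 also covers learned weights, loans between neighbors, and the routing of unused budget through the network.

## 4 Designing a Splitting Rule

The following definition identifies the groups of agents whose joint constraints can always be split.

**Definition 4.1.** A set $U\subseteq\mathcal V$ is *tree-like* if there are

- a finite tree $\mathcal T$,
- a map $\phi$ from its nodes to $\mathcal V$ that sends adjacent nodes to adjacent agents, and
- a node $\hat u$ with $\phi(\hat u)=u$ for each $u\in U$,

such that every ball containing $u,u'\in U$ contains the image of the whole path from $\hat u$ to $\hat u'$.

The tree may use agents outside $U$, and may use an agent several times. Singletons and edges are tree-like, and so is every subset of a tree-like set. The *splitting number* of $G$ is

$$\rho(G)=\min\Big\{\sum_Uw_U:\ w\ge0,\ \sum_{U\ni v}w_U=1\ \ \forall v\Big\}=\max\Big\{\sum_vy_v:\ y\ge0,\ \sum_{v\in U}y_v\le1\ \ \forall U\Big\},\tag{3}$$

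where $U$ ranges over tree-like sets. The two values agree by linear programming duality and closure under subsets. We write $\rho$ for $\rho(G)$.

**Lemma 4.2 (Tree-like sets can be split).** Fix $t$ and a tree-like set $U$. For $u\in U$, let $\psi_u$ be a real function of $I_t^u$, and let $\psi_v=0$ for $v\notin U$. If $\sum_u\psi_u\le0$ for all data, then there are transfers with $\psi_v+\sum_up_t^{vu}\le0$ for every $v$ and all data.

The converse holds for all sets at once. Let $\mathcal B$ be the family of balls with at least two agents, and attach to each $B\in\mathcal B$ a *signal* seen exactly by its members.

**Lemma 4.3 (Signals that only tree-like sets accept).** There are finite alphabets $\Omega_B$ and, for each agent $v$, a distribution $\nu_v$ on $\prod_{B\ni v}\Omega_B$ with two properties.

1. For adjacent $v,u$, the distributions $\nu_v$ and $\nu_u$ have the same marginal on the signals that both agents see.
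2. Say that $v$ *accepts* $\omega\in\prod_B\Omega_B$ if the signals it sees lie in the support of $\nu_v$. For every $\omega$, the accepting agents form a tree-like set.

Both lemmas are proved in Appendix A. Lemma 4.3 explains why splitting can fail. Take $y$ optimal in (3). By the second property, it is safe for every accepting agent to stake a fraction $y_v$ of the network's unused budget. By the first property, the expected transfers cancel. A splitting rule must therefore fund all the stakes together, which takes $\sum_vy_v=\rho$ times the budget.

## 5 Performance Bounds for Split Policies

### 5.1 $\lambda$-Competitiveness

**Theorem 5.1 (Price of splitting).** Fix $G$, the constants $\beta,\ell_T,\ell_S$, and $\lambda,\mu>0$. The following are equivalent.

1. $1+\mu\ge\rho(G)(1+\lambda)$.
2. For every $\ell_f$, every $\lambda$-competitive policy is $\mu$-split.
3. For every $\ell_f$ and every finitely supported distribution,
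$$\inf_{\pi\ \mu\text{-split}}AVG(\pi)\ \le\inf_{\pi\ \lambda\text{-competitive}}AVG(\pi).$$

The proof is in Appendices B and C. The second statement asks for the same actions on every instance. The third asks only for the same average cost, and lets both the policy and the rule be tailored to the distribution. The two requirements have the same threshold.

### 5.2 Average Cost

We next measure the loss in average cost when the ratio is relaxed too little.

**Theorem 5.2 (Average cost of split policies).** Let $\sigma$ satisfy $\beta\le\sigma L_v\le\ell_f$ for all $v$, and let $0<\mu<\rho\lambda$ and $\eta>0$. There is a finitely supported distribution with the following properties.

1. On every instance in its support, the ML advice is offline optimal. A single $\lambda$-competitive policy follows the advice exactly on all these instances.
2. The expert plays the minimizers of the node costs, and $AVG(\pi^\dagger)\ge(1+1/\sigma-\eta)AVG(\tilde\pi)$.
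3. Every $\mu$-split policy $\pi$ satisfies
$$\frac{AVG(\pi)-AVG(\tilde\pi)}{AVG(\pi^\dagger)-AVG(\tilde\pi)}\ \ge\ \Big(1-\sqrt{\frac{\mu}{\rho\lambda}}\Big)^2-\eta.\tag{4}$$

A suitable $\sigma$ always exists on a regular graph. The expert here is the HitOnly baseline of [1]. As $\sigma\to0$, the best split policy becomes arbitrarily more expensive than the best $\lambda$-competitive one.

**Corollary 5.3 (Splitting is lossless exactly on trees).** Fix any cost constants and any $\lambda>0$. If $G$ is a tree, every $\lambda$-competitive policy is $\lambda$-split. Otherwise, there is a distribution with property 1 of Theorem 5.2 on which the left side of (4) is at least $(1-\rho^{-1/2})^2>0$ for every $\lambda$-split policy.

Both results are proved in Appendix C.

**Impact of network topologies.** The next proposition is proved in Appendix D.

**Proposition 5.4.** The splitting number takes the following values.

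| Network | $\rho(G)$ |
|---|---|
| Tree | $1$ |
| Graph whose shortest cycle has length $m$ | at least $m/2$ |
| Ring or complete graph, $N\ge3$ | $N/2$ |
| $a\times b$ grid | $\min\{a,b\}$ |

On the star and the chain tested in [1], optimizing the splitting rule together with the ML policy loses nothing. On the largest network tested there, the complete graph with 120 agents, every split policy can lose more than 75% of the available improvement. Low degree does not prevent this loss, since the ring has the same price as the complete graph.

## 6 Case Study: Complete Graphs and Rings

On these two networks the signals of Lemma 4.3 can be replaced by elementary ones. In both, at most two agents accept, so each accepting agent may stake $y_v=1/2$.

**Complete graphs.** The most recent spatial cost of an edge is known only to its two ends. Let it encode an orientation of that edge. An agent accepts if its edges all point inward or all point outward, and $\nu_v$ gives each case probability $1/2$. Each edge is then uniformly oriented under the distributions of both its ends. A tournament has at most one source and one sink, so at most two agents accept.

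**Rings.** The set $\mathcal V\setminus\{v\}$ is a ball centered opposite $v$. Let its signal be $\omega_v\in\mathbb F_q$, where $q\ge N$ is prime, and fix distinct labels $\alpha_v\in\mathbb F_q$. As in polynomial secret sharing, agent $v$ accepts if

$$\sum_{u\ne v}(\alpha_u-\alpha_v)\,\omega_u=\alpha_v^2,$$

and $\nu_v$ is uniform on the solutions. An accepting agent's label is a root of $z^2+z\sum_u\omega_u-\sum_u\alpha_u\omega_u$, so at most two agents accept.

Any two agents share $N-2$ signals. These are uniform under both distributions, because every coefficient $\alpha_u-\alpha_v$ is nonzero. The lower bounds on the ring therefore hold even if nonadjacent agents may exchange transfers.

## 7 Related Work

**Learning-augmented and decentralized optimization.** Lin et al. [2] and Bhuyan et al. [3] give competitive decentralized algorithms without ML advice. Centralized algorithms with advice appear in [4, 5], and [4] uses reservation costs. LADO [1] proves that one particular splitting rule suffices for safety. Our bounds apply to all splitting rules.

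**Local constraints for global safety.** Dividing a global invariant into adjustable local limits is the idea of the demarcation protocol [6]. Assume-guarantee contracts serve the same purpose in multi-agent shielding [7]. We quantify the loss of such a division when information travels one hop per step.

**Local and global consistency.** Vorob'ev [8] characterized the structures on which consistent marginals always have a joint distribution; see also [9]. Transfers are the dual variables of marginal consistency, and the proof of Lemma 4.2 is the classical max-sum recursion on a junction tree [10].

Tree-like sets adapt the tree projections of Goodman and Shmueli [11] to a communication graph. Greco and Scarcello [12] show that tree projections characterize the power of local consistency for relations. Their result is the closest relative of Lemma 4.3. Cancelling real-valued transfers, however, requires equal marginal *distributions*, which consistent relations need not support. Fractional covers by subgraphs of bounded treewidth are used for approximation upper bounds in [13]. Here the fractional cover also gives the exact lower bound.

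Building finite structures from cosets in free groups is a technique of Herwig and Lascar [14]. Otto [16] uses related group constructions for hypergraph covers.

## 8 Concluding Remarks

Splitting a competitiveness constraint among agents is lossless exactly on trees, and its price on any network is $\rho(G)$. The results have three limits.

First, the rules in the upper bound involve suprema over data and need not be efficiently computable. We do not claim that LADO's own weights are optimal on trees. Second, the hard distributions use deliberately correlated data, so they do not predict the loss on a typical workload. Third, for a fixed $\ell_f$ satisfying the hypothesis of Theorem 5.2, we locate the least sufficient $\mu$ only between $\rho\lambda$ and $\rho(1+\lambda)-1$.

## A Proofs of Results in Section 4

### A.1 Proof of Lemma 4.2

Take $\mathcal T$ and $\phi$ from Definition 4.1. For $j\in J_t$, let $\mathcal T_j$ be the smallest subtree containing $\{\hat u:u\in U\cap B_j\}$. Give each node $a$ the *bag* $\chi_a=\{j:a\in\mathcal T_j\}$. Tree-likeness gives $\phi(\mathcal T_j)\subseteq B_j$, so agent $\phi(a)$ knows every datum in $\chi_a$. Also, $\chi_{\hat u}$ contains all of $I_t^u$.

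Put $\Psi_{\hat u}=\psi_u$, and $\Psi_a=0$ at all other nodes. Then $\Psi_a$ depends only on $\chi_a$, and $\sum_a\Psi_a\le0$.

Root the tree. For a node $a$ with parent $a'$, let $P_a$ be the data that occur in a bag of the subtree rooted at $a$ but not in $\chi_{a'}$. Since each $\mathcal T_j$ is connected, these data occur in no bag outside that subtree. All other data occurring in the subtree lie in $\chi_a\cap\chi_{a'}$. Define

$$m_a=\sup_{\text{values of the data in }P_a}\ \sum_{b\text{ in the subtree of }a}\Psi_b .$$

This is a function of $\chi_a\cap\chi_{a'}$. It is finite, because the sum outside the subtree does not depend on $P_a$ and the total is at most zero. At the root, put $m_a=0$.

For the children $b$ of a node $a$, the sets $P_b$ are disjoint and each affects only its own subtree. If $a$ is not the root, they are contained in $P_a$. Taking the suprema together gives, at every node,

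$$\Psi_a+\sum_{b\text{ a child of }a}m_b-m_a\le0.\tag{5}$$

For each tree edge from a child $a$ to its parent $a'$, add $m_a$ to $p_t^{\phi(a')\phi(a)}$ and subtract it from $p_t^{\phi(a)\phi(a')}$. The two agents are adjacent and both know $\chi_a\cap\chi_{a'}$, so these are valid transfers. Summing (5) over $a\in\phi^{-1}(v)$ proves the claim. ∎

### A.2 Proof of Lemma 4.3

We use the following result [14, Section 3], as restated in [15, Section 3.1].

**Theorem (Herwig–Lascar).** Let $F$ be a finitely generated free group and $H_1,\dots,H_k$ finitely generated subgroups. Consider a finite system of equations $\zeta H_i=\xi\gamma H_i$, where $\zeta,\xi$ are unknowns and $\gamma\in F$ is a constant. If the system has no solution in $F$, then there are finite-index subgroups $K_i\supseteq H_i$ such that it still has no solution when each $H_i$ is replaced by $K_i$.

**Walks as group elements.** Let $F$ be the free group with one generator $e_{uv}=e_{vu}^{-1}$ for each edge. The *label* of a walk is the product of its edges in order. Deleting an immediate reversal preserves the label. A nonbacktracking walk spells a reduced word, so it is determined by its starting point and its label.

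For each $B\in\mathcal B$, choose a base agent $r_B\in B$. Let $H_B$ be the group of labels of closed walks at $r_B$ inside $B$. It is finitely generated, since $B$ induces a finite graph. For $v\in B$, let $\gamma_{v,B}$ be the label of some walk from $v$ to $r_B$ inside $B$. For $U\subseteq\mathcal V$, consider the system

$$\Sigma_U:\qquad \zeta_BH_B=\xi_u\gamma_{u,B}H_B\qquad(B\in\mathcal B,\ u\in U\cap B).$$

**If $\Sigma_U$ is solvable, then $U$ is tree-like.** Assume $U\neq\emptyset$ and take a solution. For $u,u'\in U\cap B$ we have

$$\xi_u^{-1}\xi_{u'}\in\gamma_{u,B}H_B\gamma_{u',B}^{-1}.$$

Hence $\xi_u^{-1}\xi_{u'}$ labels a walk from $u$ to $u'$ inside $B$. After deleting reversals, it labels a nonbacktracking such walk.

Fix $u_0\in U$. Since $\mathcal V$ is a ball, each $u\in U$ has a nonbacktracking walk $W_u$ from $u_0$ to $u$ with label $\xi_{u_0}^{-1}\xi_u$. Let $\mathcal T$ be the tree of all prefixes of these walks. Let $\phi$ send a prefix to its endpoint, and put $\hat u=W_u$.

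The path from $\hat u$ to $\hat u'$ maps to a nonbacktracking walk from $u$ with label $\xi_u^{-1}\xi_{u'}$. That walk is unique, so it lies in every ball containing $u$ and $u'$. Thus $U$ is tree-like.

**Finite alphabets.** If $U$ is not tree-like, $\Sigma_U$ is unsolvable. Apply the Herwig–Lascar theorem to each such $U$, and let $K_B$ be the intersection of the finitely many subgroups obtained for $B$. If there is no such $U$, let $K_B=F$.

Then $K_B\supseteq H_B$ has finite index. A solution modulo the groups $K_B$ remains a solution modulo larger groups. Therefore $\Sigma_U$ is solvable modulo the $K_B$ only if $U$ is tree-like.

Let $\Omega_B=F/K_B$. Choose a finite-index normal subgroup $F_0$ contained in every $K_B$, and let $\nu_v$ be the law of

$$\big(\xi\gamma_{v,B}K_B\big)_{B\ni v},\qquad \xi\text{ uniform in }F/F_0 .$$

**Property 1.** Let $uv$ be an edge. For every $B$ containing $u$ and $v$, the element $\gamma_{u,B}^{-1}e_{uv}\gamma_{v,B}$ lies in $H_B$. Hence

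$$\xi\gamma_{u,B}K_B=(\xi e_{uv})\gamma_{v,B}K_B$$

for all such $B$ simultaneously. Since $\xi e_{uv}$ is also uniform, the two marginals agree.

**Property 2.** Let $U$ be the set of agents accepting $\omega=(\zeta_BK_B)_B$. Each $u\in U$ has an element $\xi_u$ with $\zeta_BK_B=\xi_u\gamma_{u,B}K_B$ for all $B\ni u$. This solves $\Sigma_U$ modulo the $K_B$, so $U$ is tree-like. ∎

## B Proof of the Upper Bound in Theorem 5.1

We prove that statement 1 implies statement 2, which immediately implies statement 3. Let $\pi$ be $\lambda$-competitive and fix $t$.

We first claim that every $U\subseteq\mathcal V$ satisfies

$$\sum_{j:\,B_j\cap U\ne\emptyset}\big(g_j-(1+\lambda)g_j^\dagger\big)+\sum_{u\in U}R_t^u(\lambda)\le0.\tag{6}$$

The left side depends only on data known to members of $U$. Replace every other node datum by $f=\frac\beta2\|\cdot\|^2$, $c=0$ and zero advice. Replace every other edge datum by $s=0$. Each replaced datum has $g_j^\dagger=0$, so all terms of $\sum_vX_t^v(\lambda)$ omitted from (6) are nonnegative. Proposition 3.1 now gives (6).

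Take $w$ optimal in (3). For each tree-like $U$, assign every datum appearing in (6) to one member of $B_j\cap U$. This writes (6) as $\sum_{u\in U}\psi_u\le0$, with $\psi_u$ a function of $I_t^u$.

Apply Lemma 4.2 to each $U$ and add the results with weights $w_U$. Since $\sum_{U\ni v}w_U=1$, we obtain transfers with

$$R_t^v(\lambda)+\sum_j\alpha_{j,v}\big(g_j-(1+\lambda)g_j^\dagger\big)+\sum_up_t^{vu}\le0 .$$

Here $\alpha_{j,v}\ge0$ vanishes for $v\notin B_j$, and

$$\alpha_j:=\sum_v\alpha_{j,v}=\sum_{U:\,U\cap B_j\neq\emptyset}w_U\ \in\ [1,\rho].$$

Put $\theta'_{j,v}=\alpha_{j,v}/\alpha_j$. Costs are nonnegative, $1/\alpha_j\le1$, and $(1+\mu)/\alpha_j\ge1+\lambda$. Therefore

$$\theta'_{j,v}\big(g_j-(1+\mu)g_j^\dagger\big)\le\alpha_{j,v}\big(g_j-(1+\lambda)g_j^\dagger\big).$$

Also $R_t^v(\mu)\le R_t^v(\lambda)$, because $\mu\ge\lambda$. Thus (2) holds with $\theta'$ in place of $\theta$.

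Finally, $\theta_j$ and $\theta'_j$ are probability vectors on the connected set $B_j$. There is therefore a fixed antisymmetric flow $q_j$ on the edges inside $B_j$ with $\sum_uq_j^{vu}=\theta'_{j,v}-\theta_{j,v}$. Add $\sum_jq_j^{vu}(g_j-(1+\mu)g_j^\dagger)$ to $p_t^{vu}$. This uses only data known to both $v$ and $u$, and it yields (2). ∎

## C Proofs of the Lower Bounds

Take $y$ optimal in (3), and fix $\sigma$ with $\beta\le\sigma L_v\le\ell_f$ for all $v$. Put $k_\lambda=\sigma+1+1/\lambda$, and let $\Delta$ be the diameter of $G$. We identify scalars with multiples of the first basis vector of $\mathbb R^n$.

### C.1 The Distribution

A node datum of $v$ is *quiet* if $f=\frac{\sigma L_v}2\|\cdot\|^2$, $c=0$ and both advised actions are $0$. An edge datum is quiet if $s=0$. All data not specified below are quiet. We write $C^\dagger$ and $C^*$ for the cumulative costs of the expert and the ML advice.

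**Opening.** The opening has two steps. Only the first node datum of one fixed agent $v_0$ is changed, in one of two ways.

- **(O1)** The constant $1$ is added to its node cost. Then $C^\dagger=C^*=1$.
- **(O2)** Its expert action is $1$. Then $C^\dagger=\sigma L_{v_0}/2$ and $C^*=0$. We use this opening only when $\sigma\ge1/\lambda$.

**Signals.** The opening is followed by $M$ rounds. A round occupies steps $t-\Delta-1,\dots,t+1$, and we call $t$ its *decision step*. At step $t$, every agent knows the *history* $h$, meaning all data before the round.

For each $B\in\mathcal B$, fix one datum of the round that is known at step $t$ exactly to $B$. Use the node datum $(w,t-r)$ if $B=B(w,r)$ with $1\le r\le\Delta$. Otherwise $B=B(e,r)$ with $0\le r<\Delta$, and we use the edge datum $(e,t-r-1)$.

A symbol of $\Omega_B$ is encoded by making the temporal or spatial cost in this datum equal to $\epsilon\|x-x'\|^2$. Different symbols use different values $\epsilon\in[0,\min\{\ell_T,\ell_S\}/4]$. These costs vanish on zero actions.

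**One round.** Given $h$, put $S_\lambda=(1+\lambda)C^\dagger-C^*$, and define $b_v\ge0$ by

$$\frac{L_v}2k_\lambda b_v^2=y_vS_\lambda.\tag{7}$$

The *active* datum of $v$ is its quiet datum with the ML action changed to $b_v$.

Choose $v$ uniformly among the agents with $y_v>0$. Draw the signals it sees from $\nu_v$, and fix the others arbitrarily. Give $v$ its active datum at step $t$. For all its neighbors $u$, set

$$s_t^{vu}=\tfrac{\ell_S}2\|x_t^v-(1+\sigma)b_v\|^2,\qquad c_{t+1}^v=\tfrac{\ell_T}2\|x_t^v-(1+\sigma)b_v\|^2.$$

The costs that depend on $x=x_t^v$ add up to

$$\frac{L_v}2\big(\sigma\|x\|^2+\|x-(1+\sigma)b_v\|^2\big)=\frac{L_v}2(1+\sigma)\big(\|x-b_v\|^2+\sigma b_v^2\big).\tag{8}$$

Both advisers pay nothing else in the round. The ML advice is therefore offline optimal, on the whole instance and on every history. In particular $S_\lambda\ge\lambda C^\dagger>0$. In each round, the ML advice pays $\sigma/(1+\sigma)$ times what the expert pays.

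### C.2 A Competitive Policy That Follows the Advice

Define $\pi^\circ$ on arbitrary instances as follows. At a decision step, agent $v$ plays $b_v$ if all three conditions hold:

- (a) the history has positive probability under our distribution;
- (b) its current datum is its active datum;
- (c) the signal data it sees encode a tuple in the support of $\nu_v$.

With opening (O2), agent $v_0$ also plays $0$ at step 1 if it sees exactly the datum of (O2). In all other cases, agents follow the expert. On the support of the distribution, $\pi^\circ$ follows the ML advice.

Now take any instance. Call $cost(\pi^\circ)-(1+\lambda)cost(\pi^\dagger)$ the *excess*. A cost term on which the two policies take the same actions contributes at most zero.

Suppose (a) holds at no decision step within the horizon. Then the only possible deviation is the one in (O2). By (1), the excess is at most $\frac{L_{v_0}}2(1+\lambda)(1/\lambda-\sigma)\le0$ if that deviation occurs, and at most zero otherwise.

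In the remaining case, consider the last decision step at which (a) holds. Its history contributes $-S_\lambda$, and the two policies agree at the last step of that history. Afterwards they differ only at this decision step, within the set $U$ of agents satisfying (b) and (c).

Assign arbitrary symbols to any signal data that encode none. Lemma 4.3 then shows that $U$ is contained in a tree-like set, so $\sum_{v\in U}y_v\le1$.

Each $v\in U$ pays the node cost $\frac{\sigma L_v}2b_v^2$ and no temporal cost at this step. By (1), the spatial costs of this step and the next temporal costs contribute at most $\sum_{v\in U}\frac{L_v}2(1+1/\lambda)b_v^2$. By (7), the excess is at most

$$-S_\lambda+S_\lambda\sum_{v\in U}y_v\le0.$$

Thus $\pi^\circ$ is $\lambda$-competitive.

### C.3 The Loss of a Split Policy in One Round

Let $\pi$ be $\mu$-split, and fix a history $h$ of positive probability. For every $v\in\mathcal V$, let $\mathbb E_v$ denote expectation when $I_t^v$ consists of $h$, the active datum of $v$, signals drawn from $\nu_v$, and quiet data elsewhere. For $y_v>0$, this is the law of its information given that it is chosen.

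Let $Y_v$ be the part of $X_t^v(\mu)$ contributed by the data in $h$. It depends only on $h$. Since $\pi$ pays at least $C^*$ on $h$, we have $\sum_vY_v\ge-S_\mu$. The expert pays nothing for the data of $J_t$ outside $h$, so

$$X_t^v(\mu)\ge Y_v+\frac{L_v}2k_\mu\|x_t^v\|^2 .$$

An agent's current datum is unknown to its neighbors. By property 1 of Lemma 4.3, the data in $I_t^v\cap I_t^u$ therefore have the same law under $\mathbb E_v$ and $\mathbb E_u$ for adjacent $v,u$. This gives

$$\mathbb E_vp_t^{vu}+\mathbb E_up_t^{uv}=0.$$

Apply $\mathbb E_v$ to the constraint (2) of agent $v$, and sum over $v$. The transfers cancel. Together with (7), this yields

$$\sum_v\frac{L_v}2\mathbb E_v\|x_t^v\|^2\le\frac{S_\mu}{k_\mu},\qquad\sum_v\frac{L_v}2b_v^2=\frac{\rho S_\lambda}{k_\lambda}.$$

Put

$$\vartheta(h)=\frac{k_\lambda S_\mu}{\rho\,k_\mu S_\lambda}.$$

When $\vartheta(h)<1$, the triangle inequality in $L^2$ gives

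$$\sum_{v:\,y_v>0}\frac{L_v}2\mathbb E_v\|x_t^v-b_v\|^2\ge\big(1-\sqrt{\vartheta(h)}\big)^2\sum_v\frac{L_v}2b_v^2.\tag{9}$$

Call a policy's cost minus the ML cost its *regret*. By (8) and (9), the expected regret of $\pi$ in the round, given $h$, is at least $(1-\sqrt{\vartheta(h)})^2$ times that of the expert. The regret of $\pi$ is also nonnegative in the opening and in every round.

### C.4 Completing the Proofs

**Theorem 5.1, statement 3 implies statement 1.** Suppose $1+\mu<\rho(1+\lambda)$. Use (O2) and one round, with $\ell_f=\sigma\max_vL_v$. Then

$$\vartheta=\frac{k_\lambda}{k_\mu}\cdot\frac{1+\mu}{\rho(1+\lambda)},$$

which is less than $1$ for large $\sigma$. Every $\mu$-split policy has expected regret at least a fixed positive amount, while $\pi^\circ$ has none. Statement 3 fails. ∎

**Theorem 5.2.** Use (O1). Property 1 was shown in Appendices C.1 and C.2. After any number of rounds,

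$$C^*=1+\frac{\sigma}{1+\sigma}(C^\dagger-1).$$

Since $S_\lambda\ge\lambda$, each round increases $C^\dagger$ by at least a fixed positive amount. This gives property 2 for large $M$.

As the round number grows, uniformly over histories,

$$\frac{S_\lambda}{C^\dagger}\to1+\lambda-\frac\sigma{1+\sigma}=\frac{\lambda k_\lambda}{1+\sigma},\qquad\frac{S_\mu}{C^\dagger}\to\frac{\mu k_\mu}{1+\sigma},\qquad\vartheta(h)\to\frac\mu{\rho\lambda}.$$

Any fixed number of initial rounds contributes a bounded amount to the expert's regret, whose total tends to infinity. Summing the bound of Appendix C.3 over the remaining rounds gives (4) for large $M$. ∎

**Corollary 5.3.** On a tree $\rho=1$, so Theorem 5.1 applies with $\mu=\lambda$. Otherwise $\rho\ge3/2$ by Proposition 5.4.

Use (O1) and one round. At agent $v$, replace $\sigma$ by $\sigma_v=\beta/L_v$ and $k_\lambda$ by $k_v=\sigma_v+1+1/\lambda$. These node costs are admissible for every $\ell_f\ge\beta$. Among the agents with $y_v>0$, choose $v$ with probability proportional to $k_v/(1+\sigma_v)$.

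Appendix C.2 is unchanged. Appendix C.3 with $\mu=\lambda$ gives

$$\sum_v\frac{L_v}2k_v\,\mathbb E_v\|x_t^v\|^2\le S_\lambda=\frac1\rho\sum_v\frac{L_v}2k_vb_v^2 .$$

By (8) and the choice of probabilities, the expected regret weights the squared errors in proportion to $L_vk_v$. The triangle inequality gives the fraction $(1-\rho^{-1/2})^2$. ∎

## D Proof of Proposition 5.4

If every tree-like set meets a set $Z$ in at most $k$ agents, then $\rho\ge|Z|/k$ by (3). We also use that any three nodes of a tree have a *median*, which lies on all three paths between them.

**Trees.** A connected subset of a tree contains the path between any two of its members. Hence $\mathcal V$ is tree-like with $\mathcal T=G$, and $\rho=1$.

**Triangles.** Suppose three mutually adjacent agents belong to a tree-like set. The image of their median lies in each of the three edges, since edges are balls. These edges have no common agent, a contradiction.

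**Shortest cycles.** Let $Z$ be a shortest cycle, of length $m\ge4$. Distances along $Z$ equal distances in $G$. Suppose that $u,u'\in Z$ belong to a tree-like set and are at distance $k\ge2$.

Take a shortest arc of $Z$ between them, and the ball of radius $\lfloor k/2\rfloor$ around its middle agent or middle edge. This ball contains the arc. It induces a tree, since otherwise it would contain a cycle of length at most $k+1\le m/2+1<m$. The image of the path from $\hat u$ to $\hat u'$ therefore visits an interior agent $z$ of the arc.

Now take the ball of radius $\lfloor m/2\rfloor-1$ around the agent or edge of $Z$ opposite $z$. It contains $u$ and $u'$ but not $z$, a contradiction.

Together with the triangle case, this shows that a tree-like set meets a shortest cycle in at most two agents. Hence $\rho\ge m/2$.

**Rings and complete graphs.** By the preceding cases, tree-like sets have at most two agents, so $\rho\ge N/2$. Giving weight $1/2$ to each edge of a Hamiltonian cycle attains this value.

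**Grids.** Every ball meets each row and each column in an interval. Rows and columns are therefore tree-like, and $\rho\le\min\{a,b\}$.

For the converse, put $P=i+j$ and $Q=i-j$ at the grid point $(i,j)$. Every edge changes both $P$ and $Q$. Every nonempty sublevel or superlevel set of $P$ or $Q$ is a ball around a corner.

Let $U$ be tree-like. Along the path from $\hat u$ to $\hat u'$, each of $P$ and $Q$ stays between its values at $u$ and $u'$. Since every edge changes both functions, both are injective on $U$.

Take three members with $P(u_1)<P(u_2)<P(u_3)$. On the path from $\hat u_2$ to their median, $P$ must equal $P(u_2)$. That path has no edges, so the median is $\hat u_2$. The same argument for $Q$ shows that $u_2$ also has the middle value of $Q$.

Thus $Q$ is monotone when $U$ is ordered by $P$. Either $i=(P+Q)/2$ or $j=(P-Q)/2$ is then strictly increasing along $U$. Hence $|U|\le\max\{a,b\}$, and $\rho\ge\min\{a,b\}$. ∎
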